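# INVERSION FREE ITERATIVE SOLUTION OF $X-A^*X^{-1}A=Q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inversion free iteration for $X+A^*X^{-1}A=Q$ replaces each matrix inversion by one Schulz step. We ask how many Schulz steps should be taken for $X-A^*X^{-1}A=Q$, where $Q$ is Hermitian positive definite. One full step fails on an open set of real $2\times2$ equations, for some starting matrices arbitrarily close to zero. No fixed number of full steps guarantees convergence under a bound on the initial residual that is independent of the equation. However, a single step damped by a factor $0<h\le 2/3$ gives convergence for every $A$ and $Q$, provided the first two iterates are positive definite. This remains true when $A^*X^{-1}A$ is replaced by $\Phi(X^{-1})$, for any positive linear map $\Phi$. For suitable, easily computed starting matrices we obtain an explicit error bound that does not involve the order of the matrices.

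*2020 Mathematics Subject Classification.* Primary 15A24, 65F45; Secondary 65H10.

*Key words and phrases.* Matrix equations, inversion free iteration, Schulz iteration, global convergence, periodic orbits.

## 1. Introduction

We consider iterations that use only matrix additions and multiplications to solve

$$X-A^*X^{-1}A=Q \tag{1.1}$$

and, more generally,

$$X-\Phi(X^{-1})=Q. \tag{1.2}$$

Here $Q$ is Hermitian positive definite of order $m$, and $\Phi$ is a positive linear map, that is, one taking positive semidefinite matrices to positive semidefinite matrices. An example is $\Phi(Y)=\sum_iA_i^*YA_i$. Inequalities between Hermitian matrices refer to the positive semidefinite ordering.

Each equation has exactly one positive definite solution $X_+$, and the basic fixed point iteration $X_{n+1}=Q+\Phi(X_n^{-1})$, $X_0=Q$, converges to it (see [3] and [5]). Estimates for iterations of this kind can be found in [4], [7], [8]. For (1.1) there is also the quadratically convergent cyclic reduction of Meini [9]. All these methods invert a matrix at every step.

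For the companion equation $X+A^*X^{-1}A=Q$, Zhan [12] avoided the inversions by carrying an approximate inverse $Y$ and updating it with the step $Y\mapsto Y(2I-XY)$ of Schulz [11]. Guo and Lancaster [4, Algorithm 3.4] improved this method, and further variants followed (see [2], [10]). The algorithm of [4] converges monotonically from every sufficiently small $Y_0>0$, whenever a positive definite solution exists.

One can transform (1.1) into an equation of the companion type, with coefficient $AQ^{-1}A$ (cf. [3], [9]). This requires $Q^{-1}$ and relies on the single-term form of (1.1). The direct analogue of the algorithm for (1.1) may fail to converge, as is remarked without details at the end of [4, Section 3].

That remark suggests a question. Is the failure cured by a smaller starting matrix or by more Schulz steps, and is there any fixed amount of Schulz iteration that works for all equations? We have not found this question treated in the literature. It turns out that neither remedy is reliable, but *half* a Schulz step works for every equation.

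The damped algorithm is introduced in Section 2. In Section 3 we prove its global convergence for damping factors up to $2/3$. The iterates are not monotone in general, and the proof uses instead a maximum principle that involves two consecutive steps. In Section 4 we show that the undamped iteration can be trapped in a stable oscillation. In Section 5 we determine which damped steps and which hyperpower steps give convergence under a residual bound independent of the equation. Section 6 contains two examples.

We write $\|\cdot\|$ for the spectral norm and $\rho(\cdot)$ for the spectral radius.

## 2. A damped inversion free iteration

Fix $h>0$ and put $w=1+h$.

**Algorithm 2.1.** Choose $Y_0>0$. For $n=0,1,\ldots,$ set

$$X_n=Q+\Phi(Y_n),\qquad Y_{n+1}=Y_n(wI-hX_nY_n).$$

The choice $h=1$ gives the full Schulz step, and $h=1/2$ gives

$$Y_{n+1}=\tfrac12Y_n(3I-X_nY_n).$$

For (1.1) a step costs four matrix multiplications, as in [4, Algorithm 3.4].

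Damping is not itself a new idea. Helton, Rashidi Far and Speicher [5, Section 4.1] average $Y_n$ with the exact inverse $X_n^{-1}$. Also, in the scalar case with $Q=0$, the half step is the Newton–Schulz iteration for an inverse square root (cf. [6]). The convergence proof in [5] uses a holomorphic self-map of the matrices with positive definite real part. Algorithm 2.1 does not define such a map.

When $Y_n>0$, we describe step $n$ by the Hermitian matrix

$$G_n=Y_n^{-1/2}Y_{n+1}Y_n^{-1/2}=wI-hY_n^{1/2}X_nY_n^{1/2}. \tag{2.1}$$

Note that $G_n<wI$, and that $G_n-I$ is similar to $h(I-X_nY_n)$.

**Lemma 2.2.** *Let $Y_n>0$ and $Y_{n+1}>0$. Suppose that $G_n\le cI$ and $G_n(wI-G_n)\le pI$, where $c>1$ and $p>0$. Then*

$$X_{n+1}\le cX_n-(c-1)Q,\qquad hY_{n+1}\le pX_n^{-1}, \tag{2.2}$$

*and $G_{n+1}>(w-cp)I$.*

*Proof.* Applying $\Phi$ to $Y_{n+1}\le cY_n$ gives the first inequality. By (2.1),

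$$X_n^{-1}=hY_n^{1/2}(wI-G_n)^{-1}Y_n^{1/2},$$

so the second follows from $G_n\le p(wI-G_n)^{-1}$. Together they give $hY_{n+1}<cpX_{n+1}^{-1}$, which is the last assertion. □

**Theorem 2.3.** *If $0<h\le1$, $Y_0>0$ and $Y_1>0$, then for all $n\ge1$,*

$$0<Y_n\le\frac{w^2}{4h}Q^{-1},\qquad G_n>\Big(w-\frac{w^3}{4}\Big)I.$$

*Proof.* Apply Lemma 2.2 inductively with $c=w$ and $p=w^2/4$. Since $w\le2$, we have $w-w^3/4\ge0$, so positive definiteness passes to the next iterate. The upper bound follows from (2.2) and $X_{n-1}\ge Q$. □

The condition $Y_1>0$ certainly holds if

$$0<Y_0\le X_0^{-1}, \tag{2.3}$$

since then $G_0\ge I$. A starting matrix satisfying (2.3) is

$$Y_0=tI,\qquad t=\big(\|Q\|+\|\Phi(I)\|^{1/2}\big)^{-1}, \tag{2.4}$$

because $tQ+t^2\Phi(I)\le I$. The two norms may be replaced by any upper bounds.

Our contraction factor will depend on the equation only through

$$\alpha=\|Q^{-1/2}\Phi(Q^{-1})Q^{-1/2}\|^{1/2},\qquad \eta=\frac{2}{1+\sqrt{1+\alpha^2}}.$$

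For (1.1) we have $\alpha=\|Q^{-1/2}AQ^{-1/2}\|$.

**Lemma 2.4.** *For every Hermitian $Y$,*

$$Q+\Phi(YQY)\ge\eta\,(Q+\Phi(Y)).$$

*Proof.* The number $t=\eta/2$ satisfies $1-\alpha^2t^2=2t$. From $(Y-tQ^{-1})Q(Y-tQ^{-1})\ge0$ we get $YQY\ge2tY-t^2Q^{-1}$ (cf. [4, Lemma 3.5]). Since $\Phi(Q^{-1})\le\alpha^2Q$, it follows that

$$Q+\Phi(YQY)\ge(1-\alpha^2t^2)Q+2t\Phi(Y).\qquad\square$$

## 3. Global convergence

Throughout this section, $0<h\le2/3$, $Y_0>0$ and $Y_1>0$. All $Y_n$ are then positive definite by Theorem 2.3. We put

$$\sigma=\frac{h^3\eta}{1+h}.$$

For $1\le c\le w$, define

$$\ell(c)=\begin{cases}1/c,&c\le 2/w,\\ w-cw^2/4,&c\ge 2/w,\end{cases}\qquad\qquad p(c)=\frac{w-\ell(c)}{c}.$$

The function $\ell$ is continuous and decreasing, with $\ell(1)=1$ and slope at least $-1$. In the first case $\ell(c)\ge w/2$. In the second case $p(c)=w^2/4$ and $\ell(c)\ge w-w^3/4\ge55/108$. Hence

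$$\ell(c)>\tfrac12,\qquad 1-\ell(c)\le c-1,\qquad t(w-t)\le p(c)\ \text{ for all } t\ge\ell(c). \tag{3.1}$$

For $1<c<w$, we say that step $n$ is *$c$-bounded* if

$$\ell(c)I\le G_n\le cI.$$

Given such a $c$, we write

$$u=\frac{w-c}{h},\qquad \mu=cw,\qquad \beta=\max\{\mu-2,0\}.$$

Thus $0<u<1$, $c-1=h(1-u)$, $\mu<25/9$ and $\beta<1$. We also write

$$D_n=X_n-uY_n^{-1},\qquad E_n=X_n-cuY_{n+1}^{-1},\qquad \Delta_n=cX_{n+1}-X_n.$$

Then $G_n\le cI$ if and only if $D_n\ge0$, and

$$cD_{n+1}=\Delta_n+E_n. \tag{3.2}$$

When $\mu>2$, a $c$-bounded step need not give $\Delta_n\ge0$. The next lemma shows that a negative part of $\Delta_{n+1}$ is compensated by $\Delta_n$, and that (3.2) retains enough of $\Delta_n$ for this compensation to take effect.

**Lemma 3.1.** *If step $n$ is $c$-bounded, then*

(i) $G_{n+1}\ge\ell(c)I$;

(ii) $E_n\ge\beta D_n\ge0$;

(iii) $c\Delta_{n+1}+\beta\Delta_n\ge hc^2(c-1)\eta X_{n+1}$.

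*Proof.* Part (i) follows from (3.1) and Lemma 2.2 with $p=p(c)$.

For (ii), we obtain from (2.1)

$$hY_n^{1/2}D_nY_n^{1/2}=cI-G_n,\qquad hY_n^{1/2}E_nY_n^{1/2}=(cI-G_n)\big(I-(w-c)G_n^{-1}\big).$$

It is therefore enough to show that $(1-\beta)\ell(c)\ge w-c$. If $\mu\le2$, this reads $c+1/c\ge w$, which is true. If $\mu>2$, then

$$c\big[(1-\beta)\ell(c)-(w-c)\big]=\frac\mu4\Big[\mu^2-\Big(7-\frac4{w^2}\Big)\mu+8\Big].$$

This is positive, since $0<7-4/w^2\le139/25<4\sqrt2$.

For (iii), let $Z_n=cY_{n+1}-Y_n$. By (2.2),

$$\begin{aligned}Z_{n+1}&=(\mu-1)Y_{n+1}-chY_{n+1}X_{n+1}Y_{n+1}\\&\ge(\mu-1)Y_{n+1}-c^2hY_{n+1}X_nY_{n+1}+hc(c-1)Y_{n+1}QY_{n+1}.\end{aligned}$$

Since $hY_{n+1}X_nY_{n+1}=Y_n^{1/2}G_n^2(wI-G_n)Y_n^{1/2}$, we have

$$cZ_{n+1}+\beta Z_n\ge Y_n^{1/2}f(cG_n)Y_n^{1/2}+hc^2(c-1)Y_{n+1}QY_{n+1}, \tag{3.3}$$

where

$$f(t)=t(t-1)(t-\mu+1)+\beta(t-1).$$

If $\mu\le2$, then $cG_n\ge I$, and so $f(cG_n)\ge0$. If $\mu>2$, then

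$$f(t)=(t-1)^2(t-\beta).$$

In this case $cG_n\ge(\mu-\mu^2/4)I\ge\beta I$, because $\mu^2<625/81<8$. So again $f(cG_n)\ge0$.

Now apply $\Phi$ to (3.3) and use $\Delta_n=(c-1)Q+\Phi(Z_n)$. This gives

$$c\Delta_{n+1}+\beta\Delta_n\ge(c-1)\big[(c+\beta)Q+hc^2\Phi(Y_{n+1}QY_{n+1})\big].$$

Finally, $c+\beta-hc^2\ge c+\mu-2-hc^2=(c-1)(2-hc)\ge0$, and (iii) follows from Lemma 2.4. □

We measure progress by the increasing convex function

$$\epsilon(c)=\frac{c-1}{w-c}=\frac1u-1.$$

**Lemma 3.2.** *Suppose that steps $n$ and $n+1$ are $c$-bounded. Then all later steps are $c$-bounded. Moreover, there is a $c''\in(1,c)$ with $\epsilon(c'')\le(1-\sigma)\epsilon(c)$ such that every step $k\ge n+3$ is $c''$-bounded.*

*Proof.* Using (3.2) twice, together with Lemma 3.1, we find

$$\begin{aligned}c^2D_{n+2}&=c\Delta_{n+1}+cE_{n+1}\ \ge\ c\Delta_{n+1}+\beta cD_{n+1}\\&=c\Delta_{n+1}+\beta\Delta_n+\beta E_n\ \ge\ hc^2(c-1)\eta X_{n+1}.\end{aligned}$$

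Since $X_{n+2}\le wX_{n+1}$, this gives

$$D_{n+2}\ge\delta(1-u)X_{n+2},\qquad \delta=h^2\eta/w.$$

Thus $X_{n+2}\ge u'Y_{n+2}^{-1}$ with $u'=u/(1-\delta(1-u))$. Equivalently, $G_{n+2}\le c'I$, where $c'=w-hu'$ satisfies

$$1<c'<c,\qquad \epsilon(c')=(1-\delta)\epsilon(c).$$

By Lemma 3.1(i), step $n+2$ is $c$-bounded. By induction, every step $k\ge n$ is $c$-bounded, and $G_k\le c'I$ for $k\ge n+2$. Lemma 2.2 now yields

$$(w-c'p(c))I\le G_k\le c'I,\qquad k\ge n+3.$$

Take $c''=(1-h)c+hc'$. By convexity, $\epsilon(c'')\le(1-h\delta)\epsilon(c)=(1-\sigma)\epsilon(c)$. It remains to check that $c'p(c)\le c''p(c'')$.

If $c''\ge2/w$, this is clear, since $p(c'')=p(c)$. Otherwise let $b=\min\{c,2/w\}$. Then $b\ge c''$ and $p(c)=(w-1/b)/b$, so that

$$\begin{aligned}b\big[c''p(c'')-c'p(c)\big]&=(b-c')\Big(w-\frac1b\Big)-\frac{b-c''}{c''}\\&\ge h(b-c')-(b-c'')=(1-h)(c-b)\ge0.\qquad\square\end{aligned}$$

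We can now prove the main result.

**Theorem 3.3.** *Let $Q>0$, let $\Phi$ be a positive linear map, and let $0<h\le2/3$.*

(a) *If $Y_0>0$ and $Y_1>0$ in Algorithm 2.1, then $X_n\to X_+$ and $Y_n\to X_+^{-1}$.*

(b) *Assume (2.3), let $u_0$ be the smallest eigenvalue of $X_0Y_0$, and put*

$$\epsilon_n=\Big(\frac1{u_0}-1\Big)(1-\sigma)^{\lfloor n/3\rfloor},\qquad \tau_n=\frac{6h\epsilon_n}{\sigma}.$$

*Then, for all $n\ge0$,*

$$\rho(I-X_nY_n)\le\epsilon_n,\qquad e^{-\tau_n}X_+\le X_n\le e^{\tau_n}X_+.$$

*Proof.* We begin with (b). If $u_0=1$, then $X_0Y_0=I$ and the iterates are constant. Otherwise take $c=w-hu_0$. Then $I\le G_0\le cI$, so step 0 is $c$-bounded. Since $Y_1\ge Y_0$, we have $\Delta_0\ge0$. Hence $D_1\ge0$ by (3.2) and Lemma 3.1(ii), and step 1 is $c$-bounded by Lemma 3.1(i).

Repeated use of Lemma 3.2 shows that step $n$ is $c_n$-bounded for some $c_n$ with $\epsilon(c_n)\le\epsilon_n$. By (3.1),

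$$\|G_n-I\|\le c_n-1\le h\epsilon_n,$$

which is the residual bound. Since $G_n>I/2$, we also have $\|\log G_n\|\le2h\epsilon_n$. As $\sum_{k\ge n}\epsilon_k\le3\epsilon_n/\sigma$, it follows that

$$e^{-\tau_n}Y_n\le Y_k\le e^{\tau_n}Y_n,\qquad k\ge n. \tag{3.4}$$

Thus $Y_n$ converges to some $Y>0$, and the recurrence shows that $Y^{-1}$ solves (1.2).

For completeness, we recall why the positive definite solution is unique. Given two solutions $X$ and $\tilde X$, let $t\ge1$ be minimal with $X\le t\tilde X$ and $\tilde X\le tX$. Then $X\le Q+t\Phi(\tilde X^{-1})=t\tilde X-(t-1)Q$, and similarly with the roles reversed. Minimality forces $t=1$.

So $Y=X_+^{-1}$. Letting $k\to\infty$ in (3.4), applying $\Phi$ and adding $Q$ completes the proof of (b).

For (a), the same argument applies as soon as two consecutive steps are $c$-bounded for some $c<w$. Since $G_n<wI$ and $\ell$ is continuous, it suffices to show that $G_n>\ell(w)I$ for all large $n$. If $w^2\ge2$, this is contained in Theorem 2.3.

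Let $w^2<2$, so that $\ell(w)=1/w$. Put $r_n=\|wI-G_n\|$ and $\bar r=w-1/w<w/2$. By Theorem 2.3, $r_n<w^3/4<w/2$ for $n\ge1$, and the $X_n$ are bounded. Hence there is a $\theta<w$ with $X_{n+1}\le wX_n-hQ\le\theta X_n$ for all $n$. The second inequality in (2.2) now gives

$$r_{n+1}\le\theta r_n(w-r_n),\qquad n\ge1.$$

If $r_n\ge\bar r$, then $r_{n+1}\le(\theta/w)r_n$. If $r_n<\bar r$, then $r_{n+1}\le(\theta/w)\bar r<\bar r$. So $r_n<\bar r$ for all large $n$, as required. □

For $h=1/2$ we have $\sigma\ge1/(6(2+\alpha))$, and for the choice (2.4) we have $u_0\ge t/\|Q^{-1}\|$. This gives the following count of steps.

**Corollary 3.4.** *For equation (1.1), take $h=1/2$ and $Y_0=I/(\|Q\|+\|A\|)$, and let $0<\epsilon<1$. Then $\rho(I-X_nY_n)\le\epsilon$ whenever*

$$n\ge2+18(2+\alpha)\log\frac{\|Q^{-1}\|(\|Q\|+\|A\|)}{\epsilon}.$$

Example 6.1 will show that the order $1/\alpha$ of $\sigma$ cannot be improved. For many equations, however, the convergence is much faster.

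**Theorem 3.5.** *For equation (1.1), under the hypotheses of Theorem 3.3(a),*

$$\limsup_{n\to\infty}\|X_n-X_+\|^{1/n}\le\max_{i,j}|1-h-h\bar\lambda_i\lambda_j|, \tag{3.5}$$

*where $\lambda_1,\ldots,\lambda_m$ are the eigenvalues of $X_+^{-1}A$. If $h=1/2$ and the numerical range of $A$ lies in a closed sector with vertex $0$ and opening $\theta<\pi$, then the right side is at most $\max\{1/2,\sin(\theta/2)\}$, for every $Q>0$.*

*Proof.* The derivative of the map $Y_n\mapsto Y_{n+1}$ at $X_+^{-1}$ is

$$Z\mapsto(1-h)Z-hX_+^{-1}A^*ZAX_+^{-1}.$$

Its eigenvalues are $1-h-h\bar\lambda_i\lambda_j$. They lie in the open unit disk, because $\rho(X_+^{-1}A)<1$ by [4, Theorem 2.6]. When iterates converge to a fixed point at which the derivative has spectral radius $r<1$, their root convergence factor is at most $r$ (see [4, Theorem 3.8]). Since $X_n-X_+=A^*(Y_n-X_+^{-1})A$, we obtain (3.5).

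Each $\lambda_i$ has the form $x^*Ax/x^*X_+x$, and so lies in the sector. Hence $\bar\lambda_i\lambda_j=re^{i\phi}$ with $0\le r<1$ and $|\phi|\le\theta$. Convexity in $r$ gives $|1-re^{i\phi}|\le\max\{1,2\sin(\theta/2)\}$. □

## 4. Failure of the undamped iteration

Let $h=1$. Under (2.3), the iterates remain positive definite and bounded by Theorem 2.3. For (1.1), the derivative computed above shows that $X_+^{-1}$ is still an attracting fixed point. We now show that it need not be the only attractor.

Let $m=2$ and $Q=qI$, and let $A$ be the real rotation through an angle $\phi$. For a real symmetric $Y$ with eigenvalues $y\pm\sqrt s$, put

$$\gamma=4\cos^2\phi,\qquad d=\det Y=y^2-s,\qquad v=\gamma s,\qquad a=2-d-v.$$

In this section a prime denotes the value after one step. We allow $q=0$ as a limiting case.

**Lemma 4.1.** *With $b=a-2qy$, one step of Algorithm 2.1 with $h=1$ gives*

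$$y'=ay-q(y^2+s),\qquad s'=s\big[b^2-\gamma d(b-d)\big]. \tag{4.1}$$

*If $q=0$, then $y'=ay$ and $(d',v')=F(d,v)$, where*

$$F(d,v)=\Big(d\big[(2-d)^2-2v\big],\ v\big[a^2-\gamma d(a-d)\big]\Big). \tag{4.2}$$

*Proof.* Identify $\mathbf R^2$ with $\mathbf C$. Then $Y$ acts as $z\mapsto yz+f\bar z$, where $|f|^2=s$. The matrix $X=Q+A^*YA$ acts as $z\mapsto xz+\omega f\bar z$, where $x=q+y$ and $\omega=e^{-2i\phi}$. Composition shows that $YXY$ acts as

$$z\mapsto\big[x(y^2+s)+2ys\operatorname{Re}\omega\big]z+\big[2xy+\omega y^2+\bar\omega s\big]f\bar z.$$

Since $\gamma=2+\omega+\bar\omega=|1+\omega|^2$, we obtain the formula for $y'$ and $f'=(b-(1+\omega)d)f$. This proves (4.1). For $q=0$,

$$d'=a^2y^2-s'=d\big[a^2+v(a-d)\big]=d\big[(2-d)^2-2v\big].\qquad\square$$

**Lemma 4.2.** *Let $\xi=(\sqrt5-1)/2$ and $\gamma=3\xi^2/2$. Then*

$$P_0=(\xi,\ \xi^4),\qquad P_1=(1,\ \xi^2/2)$$

*form a cycle of $F$, and the Jacobian of $F\circ F$ at $P_0$ has spectral radius less than one.*

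*Proof.* We use $\xi^2=1-\xi$ throughout. At $P_0$ we have $a=2\xi$, and the two square brackets in (4.2) equal $1/\xi$ and $1/(2\xi^2)$. At $P_1$ we have $a=1/(2\xi)$, and they equal $\xi$ and $2\xi^2$. Thus $F(P_0)=P_1$ and $F(P_1)=P_0$.

The Jacobian of $F$ is

$$\begin{pmatrix}(2-d)(2-3d)-2v&-2d\\ v(3\gamma d-\gamma a-2a)&a^2-\gamma d(a-d)+v(\gamma d-2a)\end{pmatrix}.$$

Its values at $P_0$ and $P_1$ are

$$J_0=\begin{pmatrix}3-5\xi&-2\xi\\-\xi/2&1\end{pmatrix},\qquad J_1=\begin{pmatrix}\xi-2&-2\\(39-64\xi)/8&(14-19\xi)/4\end{pmatrix}.$$

Therefore,

$$\operatorname{tr}(J_1J_0)=\frac{17-23\xi}{2}=1.392\ldots,\qquad \det(J_1J_0)=\frac{37\xi-22}{2}=0.433\ldots.$$

A real $2\times2$ matrix with $|\det|<1$ and $|\operatorname{tr}|<1+\det$ has both eigenvalues in the open unit disk. □

**Theorem 4.3.** *There are a number $h_0<1$ and a nonempty open set of real $2\times2$ pairs $(A,Q)$, with $Q>0$, having the following property. For each such pair and each $h\in(h_0,1]$, there is an open set $\Omega$ of real positive definite matrices, with $0$ in its closure, such that Algorithm 2.1 for (1.1) does not converge for any $Y_0\in\Omega$. In fact, $\det Y_n$ eventually alternates between values below $0.7$ and above $0.9$.*

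Here openness for $Q$ and $Y_0$ refers to the space of real symmetric matrices.

*Proof.* Let $A_0$ be a rotation with $\gamma=3\xi^2/2$. Write $T$ for the map $Y_n\mapsto Y_{n+1}$, and $T_0$ for this map when $(A,Q,h)=(A_0,0,1)$.

By Lemma 4.2, every sufficiently small closed ball $\mathcal B$ about $P_0$, in a suitable norm, is mapped into its interior by $F\circ F$. Choose $\mathcal B$ so that $d,v,a>0$ on $\mathcal B\cup F(\mathcal B)$, with $d<0.7$ on $\mathcal B$ and $d>0.9$ on $F(\mathcal B)$. The set

$$\mathcal K=\{Y>0:\ Y\text{ real},\ (d,v)\in\mathcal B\}$$

is compact. By Lemma 4.1, the map $T=T_0$ satisfies

$$T^2(\mathcal K)\subset\operatorname{int}\mathcal K,\qquad \det T(Y)>0.9\quad(Y\in\mathcal K). \tag{4.3}$$

We next find a small matrix whose orbit enters $\mathcal K$. On the rectangle $\mathcal S=[0,1/4]\times[0,1/8]$ we have $a\ge13/8$. There the two square brackets in (4.2), which we denote by $B_1$ and $B_2$, satisfy $B_1\ge45/16$ and $B_2\ge a(a-\gamma d)>2$. If $0<d'\le0.7$ and $0<v'\le1/4$, the map

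$$(d,v)\mapsto(d'/B_1,\ v'/B_2)$$

therefore takes $\mathcal S$ into itself. By Brouwer's theorem, $(d',v')$ has a preimage under $F$ in $\mathcal S$, with positive coordinates at most half as large. Starting from $P_0$ and repeating this, we obtain preimages tending to $(0,0)$. Hence there are a real $\hat Y>0$ with $\|\hat Y\|\le1/4$ and an integer $k$ such that, for $T=T_0$,

$$T^k(\hat Y)\in\operatorname{int}\mathcal K. \tag{4.4}$$

By continuity and compactness, (4.3) and (4.4) persist for all $(A,Q,h)$ in a neighbourhood of $(A_0,0,1)$. We may assume that $\|A\|\le2$, $\|Q\|\le1$ and $h\ge1/2$ there. Fix such a triple with $Q>0$, and let $\Omega$ consist of all real $Y>0$ having an iterate in $\operatorname{int}\mathcal K$. This set is open and contains $\hat Y$, and its orbits behave as stated.

Finally, let $Y'\in\Omega$ with $r=\|Y'\|\le1/4$. On the set $\{Y\ge0:\ Y\text{ real},\ \|Y\|\le3r/4\}$ we have $\|Y(Q+A^*YA)Y\|\le r/4$. So this set is mapped into itself by

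$$Y\mapsto\frac{Y'+hY(Q+A^*YA)Y}{1+h}.$$

A fixed point is positive definite and satisfies $T(Y)=Y'$, so it lies in $\Omega$. Repetition shows that $0$ is in the closure of $\Omega$. □

In [4, Algorithm 3.4] the first step uses $Q$ in place of $X_0$. This convention does not prevent the failure. The last paragraph of the proof, with $A=0$, shows that each small $Y'\in\Omega$ equals $2Y-YQY$ for some smaller $Y>0$.

Let $h_*$ be the supremum of the numbers $H$ such that Theorem 3.3(a) holds for all $0<h\le H$. Theorems 3.3 and 4.3 show that $2/3\le h_*<1$. We have not determined its exact value.

## 5. Local convergence and hyperpower steps

Let $g$ be a real polynomial with $g(1)=1$.

**Algorithm 5.1.** Choose $Y_0>0$. For $n=0,1,\ldots,$ set

$$X_n=Q+\Phi(Y_n),\qquad Y_{n+1}=Y_n\,g(X_nY_n).$$

Algorithm 2.1 is the case $g(u)=1+h-hu$. The hyperpower step of order $k$ (see [1]) is the case

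$$g(u)=1+(1-u)+\cdots+(1-u)^{k-1},$$

for which $I-X_nY_{n+1}=(I-X_nY_n)^k$. Taking $j$ Schulz steps between updates of $X_n$ is the same as taking $k=2^j$.

We call Algorithm 5.1 *uniformly locally convergent* if there is an $\epsilon>0$, independent of $m$, $Q$ and $\Phi$, such that $\rho(I-X_0Y_0)<\epsilon$ implies $Y_n\to X_+^{-1}$.

**Lemma 5.2.** *Suppose that, on a compact interval $J\subset(0,\infty)$ with $1$ in its interior, $g$ is positive and strictly decreasing and $ug(u)$ is nondecreasing. Let $c_0>1$ satisfy $[1/c_0,c_0]\subset g(J)$. If the eigenvalues of $X_0Y_0$ lie in*

$$J_0=\{u\in J:\ 1/c_0\le g(u)\le c_0\},$$

*then $Y_n\to X_+^{-1}$.*

*Proof.* For $Y>0$, put $X=Q+\Phi(Y)$ and $U=Y^{1/2}XY^{1/2}$. The next iterate is $Y'=Y^{1/2}g(U)Y^{1/2}$, and we write $X'=Q+\Phi(Y')$.

Let $\mathcal K$ be the set of $Y>0$ for which the spectrum of $U$ lies in $J_0$. On $\mathcal K$ we have $(\min J_0)X^{-1}\le Y\le(\max J_0)Q^{-1}$, and it follows that $\mathcal K$ is compact. The function

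$$c(Y)=\max\{\|g(U)\|,\ \|g(U)^{-1}\|\}$$

is continuous on $\mathcal K$, and equals 1 only at $X_+^{-1}$.

Suppose that $c=c(Y)>1$. Choose $a<b$ in $J_0$ with $g(a)=c$ and $g(b)=1/c$. Then $aI\le U\le bI$, and the monotonicity of $ug(u)$ gives

$$caX^{-1}\le Y'\le(b/c)X^{-1}.$$

From $c^{-1}Y\le Y'\le cY$ and $Q>0$ we get $c^{-1}X<X'<cX$. Therefore,

$$a(X')^{-1}<Y'<b(X')^{-1}.$$

Hence $Y'\in\mathcal K$ and $c(Y')<c(Y)$. The sequence $c(Y_n)$ thus converges, and every limit point $Y$ of $\{Y_n\}$ satisfies $c(Y')=c(Y)$. So $X_+^{-1}$ is the only limit point. □

**Theorem 5.3.**

(a) *Algorithm 2.1, with $h>0$, is uniformly locally convergent if and only if $h<1$.*

(b) *Algorithm 5.1 with the hyperpower step of order $k\ge2$ is uniformly locally convergent if and only if $k$ is odd.*

*All the failures occur already for equation (1.1) with real data and $m\le2$. In particular, no fixed number of full Schulz steps gives uniform local convergence.*

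*Proof.* Lemma 5.2 applies when $h<1$, since $ug(u)$ has derivative $1-h$ at $u=1$. It also applies when $k$ is odd, since $g'(1)=-1$ and $ug(u)=1+(u-1)^k$. Three cases remain.

*Case 1: $h>1$.* Take $m=1$, $A=1$ and $Q=q$. The fixed point $y_*=X_+^{-1}$ is less than 1 and tends to 1 as $q\to0$. For small $q$, the derivative of the iteration at $y_*$ is $1-h-hy_*^2<-1$. An orbit can then converge to $y_*$ only by reaching it exactly, and this happens for only countably many starting values.

*Case 2: $k\ge4$ is even.* For the same scalar equation, the iteration map is

$$T_q(y)=\frac{1-r^k}{q+y},\qquad r=1-y(q+y).$$

For $q=0$,

$$T_0^2(y)=y\,\frac{1-r_1^k}{1-r^k},\qquad r_1=1-\frac{(1-r^k)^2}{1-r}=-r-r^2+O(r^3).$$

Thus $T_0^2(\bar y)<\bar y$ for every $\bar y<1$ close to 1. Fix such a $\bar y$. For small $q>0$ we still have $T_q^2(\bar y)<\bar y$, and $\bar y<y_*$.

The derivative of $T_q^2$ at $y_*$ is $y_*^4<1$, so $T_q^2(y)>y$ just to the left of $y_*$. Hence $T_q^2$ has a fixed point in $(\bar y,y_*)$, whose orbit does not converge to $y_*$. Its residual lies in $(0,1-\bar y^2)$ and can be made arbitrarily small.

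*Case 3: $h=1$, equivalently $k=2$.* We use (4.1) with $\gamma=1/2$. Write $y=1+e$, and suppose that $e=O(t)$ and $s,q=O(t^2)$ as $t\to0$. Then

$$\begin{aligned}e'&=-e+\big(\tfrac12s-q-3e^2\big)+e\big(\tfrac12s-2q-e^2\big)+O(t^4),\\ s'/s&=1-2e+7e^2+\tfrac14s-3q+O(t^3).\end{aligned}$$

Composing two steps, we obtain

$$\begin{aligned}e''-e&=e\,(s-2q-16e^2)+O(t^4),\\ s''/s-1&=16e^2-\tfrac12s-4q+O(t^3).\end{aligned}$$

Set $e=t$, $s=t^2S$ and $q=t^2R$. After division by $t^3$ and $t^2$, respectively, the conditions $e''=e$ and $s''/s=1$ become polynomial equations in $(t,S,R)$ of the form

$$S-2R-16+O(t)=0,\qquad 16-\tfrac12S-4R+O(t)=0.$$

At $t=0$ this is a nonsingular linear system, with solution $S=96/5$, $R=8/5$. By the implicit function theorem, there is a nearby solution with $S,R>0$ for every small $t>0$.

For the corresponding equation and starting matrix we have $Q>0$, $Y_0=I+O(t)$ and $X_0=I+O(t)$. The initial residual is therefore $O(t)$. However, $\frac12\operatorname{tr}Y_n$ alternates forever between $1+t$ and $1-t+O(t^2)$. □

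For $k=3$, Lemma 5.2 applies with $J=[1/2,3/2]$ and $c_0=4/3$, and then $J_0\supset[3/4,5/4]$. One may therefore take half steps from (2.4) until $\rho(I-X_nY_n)\le1/4$, and steps of order three thereafter. This combination converges for every equation (1.2). For (1.1), the derivative of the third order step at $X_+^{-1}$ is $Z\mapsto-X_+^{-1}A^*ZAX_+^{-1}$. As in Theorem 3.5, we obtain

$$\limsup_{n\to\infty}\|X_n-X_+\|^{1/n}\le\rho(X_+^{-1}A)^2,$$

which is the counterpart for (1.1) of [4, Corollary 3.9].

## 6. Examples

The first example concerns the dependence on $\alpha$ in Theorem 3.3.

**Example 6.1.** In (1.1), let

$$Q=I,\qquad A=\begin{pmatrix}0&\alpha\\\alpha&0\end{pmatrix},\qquad\alpha>0.$$

Then $X_+=xI$ with $x=(1+\sqrt{1+4\alpha^2})/2>\alpha$. Let $0<h\le2/3$, and take a diagonal $Y_0$ with distinct entries slightly below $1/x$, so that (2.3) holds. The iterates remain diagonal, and they remain close to $X_+^{-1}$ by Theorem 3.3(b).

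If the current diagonal entries are $y_1$ and $y_2$, one step multiplies $y_1-y_2$ by

$$w-h(y_1+y_2)-h\alpha^2y_1y_2.$$

This factor is nonzero and tends to $1-h/x$. The root convergence factor is therefore at least $1-h/x>1-h/\alpha$. So, for fixed $h$, the order $1/\alpha$ of $\sigma$ is best possible. The basic fixed point iteration has factor $\alpha^2/x^2=1-1/x$ on this equation, so exact inversion does not improve this order.

The second example shows that damping can also accelerate convergence.

**Example 6.2.** We take the data of [4, Example 7.4]:

$$A=\begin{pmatrix}50&20\\10&60\end{pmatrix},\qquad Q=\begin{pmatrix}3&2\\2&4\end{pmatrix}.$$

From the solution printed there, the eigenvalues of $X_+^{-1}A$ are approximately $0.9674\pm0.0913i$. The bound for the convergence factor of the basic fixed point iteration is $\rho(X_+^{-1}A)^2\approx0.944$, and 400 steps of that iteration are used in [4]. For Algorithm 2.1 with $h=1/2$, the bound (3.5) is approximately $0.095$. Asymptotically, each half step therefore gains at least one decimal digit.

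## References

1. M. Altman, *An optimum cubically convergent iterative method of inverting a linear bounded operator in Hilbert space*, Pacific J. Math. **10** (1960), 1107–1113.
2. S. M. El-Sayed and A. M. Al-Dbiban, *A new inversion free iteration for solving the equation $X+A^*X^{-1}A=Q$*, J. Comput. Appl. Math. **181** (2005), 148–156.
3. A. Ferrante and B. C. Levy, *Hermitian solutions of the equation $X=Q+NX^{-1}N^*$*, Linear Algebra Appl. **247** (1996), 359–373.
4. C.-H. Guo and P. Lancaster, *Iterative solution of two matrix equations*, Math. Comp. **68** (1999), 1589–1603.
5. J. W. Helton, R. Rashidi Far, and R. Speicher, *Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints*, Int. Math. Res. Not. (2007); arXiv:math/0703510.
6. N. J. Higham, *Functions of matrices: theory and computation*, SIAM, Philadelphia, PA, 2008.
7. J. Hoffmann, T. Mai, and R. Speicher, *Computing the noncommutative inner rank by means of operator-valued free probability theory*, arXiv:2308.03667.
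8. H. Lee and Y. Lim, *Invariant metrics, contractions and nonlinear matrix equations*, Nonlinearity **21** (2008), 857–878.
9. B. Meini, *Efficient computation of the extreme solutions of $X+A^*X^{-1}A=Q$ and $X-A^*X^{-1}A=Q$*, Math. Comp. **71** (2002), 1189–1204.
10. M. Monsalve and M. Raydan, *A new inversion-free method for a rational matrix equation*, Linear Algebra Appl. **433** (2010), 64–71.
11. G. Schulz, *Iterative Berechnung der reziproken Matrix*, Z. Angew. Math. Mech. **13** (1933), 57–59.
12. X. Zhan, *Computing the extremal positive definite solutions of a matrix equation*, SIAM J. Sci. Comput. **17** (1996), 1167–1174.
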